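# A Short Proof of the Turing Completeness of Bounded-Precision Recurrent Neural Networks with Growing Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Chung and Siegelmann proved that a bounded-precision recurrent neural network (RNN) with saturated-linear activation and two growing memory modules can simulate each step of a deterministic single-tape Turing Machine in three steps. Their proof packs blocks of tape symbols into neurons, so the network must also decode, count and buffer these blocks. We prove the same theorem, in the same model, with six update rules and a check of three steps. The two stacks hold the tape itself, one symbol per neuron, and the push and pop neurons of each stack obey the same rule. For a machine with states $Q$ and tape alphabet $\Gamma$, the network has $|Q||\Gamma|+\lceil\log_2|Q|\rceil+7$ neurons, each with one digit of precision in base $2|\Gamma|$. This also reduces their universal network from 54 neurons to 34.

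## 1 Introduction

A neural network that simulates a Turing Machine needs somewhere to keep an unbounded tape. Siegelmann and Sontag [2] kept it in the digits of a few neurons of unbounded precision. Chung and Siegelmann [1] moved it to two *growing memory modules*, which are stacks of neurons operated by the RNN. Their main result [1, Theorem 2] says that, for any precision $p\ge2$ in base $2|\Gamma|$, an RNN with two such modules and $2|\Gamma|+\lceil\log_2|Q|\rceil+|Q||\Gamma|+19$ neurons can perform each transition of the machine in three steps. Here we give a short proof of this theorem, including its bounds on time, size and precision.

The construction rests on two ideas. First, we give the push neuron and the pop neuron of a module the same incoming weights and bias. One number then controls the stack: a positive number is pushed, and zero causes a pop. Second, we move the simulated head at every step of the RNN. It goes left while the transition is looked up, returns while the new symbol is written, and then goes where the machine asks. Neither stack is ever idle, so the RNN never has to hold a tape symbol in a buffer.

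The other ingredients are known. Treating a tape as two stacks is textbook material [3], and using one neuron per state–symbol pair goes back to Minsky [4]. Gating a value by saturation is used in [2]. The binary code for states, its affine equality test and the threshold code for symbols appear in [1].

Memories with one symbol per cell have also been used in other neural models. Stogin, Mali and Giles [5] obtain universality with seven neurons, using tensor weights and a differentiable stack of vectors. Zubić et al. [6] connect a tape to a state-space model whose transition matrix is selected by the observed symbol. In both cases the controller can multiply its state by its input, which the RNNs of [1] cannot do directly. Within the model of [1], a generic translation of a finite controller into neurons gives Turing completeness, but does not by itself give the stated size and time. We know of no earlier proof of the full theorem other than the original one.

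Section 2 fixes the model. Section 3 gives the construction and its proof, and compares them with those of [1]. Section 4 concludes.

## 2 Background and Notation

We use the model of [1]. A Turing Machine $\mathcal M$ is deterministic and has one tape. It has a finite state set $Q$, final states $F\subset Q$, a finite tape alphabet $\Gamma$ with blank $\sharp$, and a transition rule
$$\delta=(\delta_1,\delta_2,\delta_3):Q\times\Gamma\to Q\times\Gamma\times\{L,R\}.$$

An *instantaneous description* is a triple $(q,s_L,s_R)\in\mathcal X:=Q\times\Gamma^*\times\Gamma^*$. The string $s_L$ lists the scanned symbol and then the symbols to its left. The string $s_R$ lists the symbols to its right, nearest first. We write $\operatorname{top}(s)$ for the first symbol of a string $s$, $\operatorname{rest}(s)$ for the remainder, and a dot for concatenation. For the empty string, $\operatorname{top}(\varepsilon)=\sharp$ and $\operatorname{rest}(\varepsilon)=\varepsilon$. If $\delta(q,\operatorname{top}(s_L))=(q',a',d)$, one transition of $\mathcal M$ is

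$$\mathcal P_{\mathcal M}(q,s_L,s_R)=\begin{cases}\big(q',\ \operatorname{rest}(s_L),\ a'\cdot s_R\big)&\text{if } d=L,\\[2pt] \big(q',\ \operatorname{top}(s_R)\cdot a'\cdot\operatorname{rest}(s_L),\ \operatorname{rest}(s_R)\big)&\text{if } d=R.\end{cases}\tag{1}$$

Blanks at the far ends of the strings do not affect the computation, and may be deleted from the output if desired.

An *$n$-neuron RNN* updates its vector of values by $\mathbf v^+=\sigma(W\mathbf v+\mathbf b)$, where $\sigma(z)=\min\{1,\max\{0,z\}\}$ acts on each coordinate. A neuron has *precision $p$ in base $B$* if every value it takes during the computation has the form $\sum_{i=1}^p\alpha_i/(\beta_1\cdots\beta_i)$, with integers $0\le\alpha_i\le B$ and $1\le\beta_i\le B$.

**Definition 1** ([1, Definition 1 and Appendix B]). *A growing memory module consists of a stack of non-zero neurons, a default value, and two designated neurons of the RNN: a push neuron $u$ and a pop neuron $o$. It acts after each update of the RNN:*

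*(i) If $u>0$, this value is pushed and $u$ is reset to $0$.*

*(ii) If $o=0$, the top of the stack, if any, is removed. Then $o$ receives the value now on top, or the default value if the stack is now empty.*

One step of an RNN with two modules, meaning the update followed by the actions of the modules, is a map $\mathcal T_{W,\mathbf b}$ from $\mathbb Q^n\times\mathbb Q^*\times\mathbb Q^*$ to itself. We write stacks as strings with the top first, and we write $1\{\cdot\}$ for the indicator of a condition.

## 3 Turing Completeness of One-Digit RNNs with Growing Memory

We begin with the encoding. Let $m=|\Gamma|$ and $\ell=\lceil\log_2|Q|\rceil$, and rename the symbols and states so that
$$\Gamma=\{1/m,\,2/m,\,\dots,\,1\},\qquad Q\subseteq\{0,1\}^\ell.$$
The two modules are indexed by $j\in\{L,R\}$, and both have default value $\sharp$. The encoding $\rho(q,s_L,s_R)$ puts $s_L$ on the left stack and $s_R$ on the right stack, and sets the neurons of the RNN as follows:

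1. *State neurons* $\mathbf y=q$.
2. *Entry neurons* $\mathbf e=(e_{r,g})_{r\in Q,\,g\in\Gamma}=\mathbf 0$.
3. A *start neuron* $c=1$ and *direction neurons* $k_L=k_R=0$.
4. *Push and pop neurons* $u_j=0$ and $o_j=\operatorname{top}(s_j)$.

There are $\ell+|Q||\Gamma|+7$ neurons. The map $\rho$ is injective because it records $q$, $s_L$ and $s_R$ unchanged.

Two affine expressions will look up the transition. For $r\in Q$, let
$$H_r(\mathbf y)=\sum_{i:\,r_i=0}y_i+\sum_{i:\,r_i=1}(1-y_i),$$
which for binary $\mathbf y$ is the Hamming distance from $r$. For a scalar or vector function $f$ on $Q\times\Gamma$, put $f(r,0):=0$ and let
$$\langle f\rangle=\sum_{r\in Q,\ g\in\Gamma}\big(f(r,g)-f(r,g-1/m)\big)\,e_{r,g}.$$
Let $E(q,a)$ be the pattern $e_{r,g}=1\{r=q\text{ and }g\le a\}$. On this pattern the sum telescopes, so
$$\langle f\rangle=f(q,a)\ \text{ if }\mathbf e=E(q,a),\qquad\qquad\langle f\rangle=0\ \text{ if }\mathbf e=\mathbf 0.\tag{2}$$

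**Theorem 1.** *For every deterministic single-tape Turing Machine $\mathcal M$, there is an RNN $\mathcal T_{W,\mathbf b}$ with two growing memory modules and $n=|Q||\Gamma|+\lceil\log_2|Q|\rceil+7$ neurons such that the injective encoding $\rho$ satisfies*
$$\mathcal T_{W,\mathbf b}^3(\rho(x))=\rho(\mathcal P_{\mathcal M}(x))\qquad\text{for all }x\in\mathcal X.\tag{3}$$
*In the computation starting from any $\rho(x)$, all neurons of the RNN and of the stacks have precision $p$ in base $2|\Gamma|$, for every $p\ge1$.*

*Proof.* Let $\Delta(q,a)=\delta_1(q,a)-q$ be the change of state. The RNN is

$$e_{r,g}^+=\sigma\big(1+m(o_L-g)-m(1-c+H_r(\mathbf y))\big),\tag{4}$$
$$\mathbf y^+=\sigma\big(\mathbf y+\langle\Delta\rangle\big),\tag{5}$$
$$k_j^+=\sigma\big(\langle1\{\delta_3=j\}\rangle\big),\tag{6}$$
$$c^+=\sigma(k_L+k_R),\tag{7}$$
$$u_L^+=o_L^+=\sigma\big(o_R-1+k_R+\langle\delta_2\rangle\big),\tag{8}$$
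$$u_R^+=o_R^+=\sigma\big(o_L-1+k_L+2c\big).\tag{9}$$

Every argument of $\sigma$ is affine in the neurons, as the model requires.

*The stacks.* Let $w_j$ be the common value of $u_j^+$ and $o_j^+$. By Definition 1, if $w_j>0$, module $j$ pushes $w_j$ and leaves $o_j=w_j$. If $w_j=0$, it pops and reloads $o_j$. In either case, the step ends with $u_j=0$ and with $o_j$ equal to the $\operatorname{top}$ of stack $j$, just as in the encoding.

*The entry neurons.* Suppose that $\mathbf y\in Q$, $o_L\in\Gamma$ and $c\in\{0,1\}$. The number $1+m(o_L-g)$ is an integer, is at most $m$, and is positive exactly when $g\le o_L$. Rule (4) subtracts nothing from it if $c=1$ and $r=\mathbf y$, and subtracts at least $m$ otherwise. Hence $\mathbf e^+=c\,E(\mathbf y,o_L)$.

*The three steps.* Let $x=(q,s_L,s_R)$, $a=\operatorname{top}(s_L)$ and $\delta(q,a)=(q',a',d)$. We claim that the computation from $\rho(x)$ runs as follows.

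| After step | $\mathbf y$ | $c$ | $\mathbf e$ | $k_j$ | Left stack | Right stack |
|---|---|---|---|---|---|---|
| 0 | $q$ | $1$ | $\mathbf 0$ | $0$ | $s_L$ | $s_R$ |
| 1 | $q$ | $0$ | $E(q,a)$ | $0$ | $\operatorname{rest}(s_L)$ | $1\cdot s_R$ |
| 2 | $q'$ | $0$ | $\mathbf 0$ | $1\{d=j\}$ | $a'\cdot\operatorname{rest}(s_L)$ | $s_R$ |
| 3, if $d=L$ | $q'$ | $1$ | $\mathbf 0$ | $0$ | $\operatorname{rest}(s_L)$ | $a'\cdot s_R$ |
| 3, if $d=R$ | $q'$ | $1$ | $\mathbf 0$ | $0$ | $\operatorname{top}(s_R)\cdot a'\cdot\operatorname{rest}(s_L)$ | $\operatorname{rest}(s_R)$ |

In each step, the new $\mathbf e$ is $c\,E(\mathbf y,o_L)$, and the new $\mathbf y$, $k_j$ and $c$ come from substituting (2) into (5)–(7). For the stacks we evaluate (8) and (9), using $0<o_j\le1$.

- *Step 1.* We get $w_L=\sigma(o_R-1)=0$ and $w_R=\sigma(o_L+1)=1$.
- *Step 2.* Now $o_R=1$ and $\langle\delta_2\rangle=a'$, so $w_L=a'$ and $w_R=\sigma(o_L-1)=0$.
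- *Step 3.* Now $w_L=\sigma(\operatorname{top}(s_R)-1+k_R)$ and $w_R=\sigma(a'-1+k_L)$. So $(w_L,w_R)$ is $(0,a')$ if $d=L$, and $(\operatorname{top}(s_R),0)$ if $d=R$.

This proves the table. By (1), its last two rows are $\rho(\mathcal P_{\mathcal M}(x))$, which gives (3).

Finally, every value in these three steps lies in $\Gamma\cup\{0\}$, and by (3) the same holds in all later steps. Such a value is $2i/(2m)$ for an integer $0\le i\le m$, so it has precision $p$ in base $2m$ for every $p\ge1$. $\square$

*Example.* Take $m=4$, $\sharp=\frac14$, $s_L=(\frac12)$, $s_R=\varepsilon$ and $\delta(q,\frac12)=(q',\frac34,R)$. The pair of stacks evolves as
$$\big((\tfrac12),\varepsilon\big)\ \to\ \big(\varepsilon,(1)\big)\ \to\ \big((\tfrac34),\varepsilon\big)\ \to\ \big((\tfrac14,\tfrac34),\varepsilon\big).$$
The symbol $1$ serves for one step as a placeholder for the scanned cell. In the last step, the default value supplies the newly visited blank.

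To obtain Theorem 2 of [1] exactly as stated there, add $2|\Gamma|+12$ neurons whose weights, biases and encoded values are zero, and apply $\rho^{-1}$ to (3). The same network serves for every $p\ge2$.

Iterating (3) gives the counterpart of [1, Corollary 2.1].

**Corollary 1.1.** *The RNN of Theorem 1 satisfies $\mathcal T^{3T}_{W,\mathbf b}(\rho(x))=\rho(\mathcal P^T_{\mathcal M}(x))$ for all $x\in\mathcal X$ and $T\ge0$. Suppose that it is started at $\rho(x)$ and stopped at the first multiple of three steps at which $\mathbf y\in F$. If $\mathcal M$ halts from $x$ after $T$ steps, the RNN stops after $3T$ steps at the encoding of the final description. If $\mathcal M$ does not halt, the RNN does not stop.*

Some machines signal halting by a missing entry in the transition table. We can fill such entries arbitrarily and apply the stopping test to the pair $(\mathbf y,o_L)$, so no extra state is needed.

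For universality we use the same external result as [1]. Neary and Woods [7] constructed a Turing Machine with 6 states and 4 symbols that, on a suitably encoded tape, simulates any deterministic single-tape machine with running time $T$ in $\mathcal O(T^6)$ steps. Since $24+3+7=34$, we obtain the counterpart of [1, Corollary 2.2].

**Corollary 1.2.** *There is a 34-neuron RNN with two growing memory modules and precision 1 in base 8 that, on a suitably encoded input, simulates any deterministic single-tape Turing Machine with running time $T$ in $\mathcal O(T^6)$ steps.*

### 3.1 Relationship with the Original Construction

The proof in [1] first builds an unbounded-precision simulator (their Appendix A) and then cuts its tape into blocks of $p$ symbols (their Appendix B). The result has nine groups of neurons and twenty displayed update equations. Theorem 1 uses no result of [1], and the following parts of that argument have no counterpart in its proof.

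| Part of the construction in [1] | Why it is not needed |
|---|---|
| Fractal encoding, with readout neurons to extract the leading symbol | The pop neuron already holds that symbol. |
| Guard neurons that count the symbols in a block, with cases for overflow and underflow | There are no blocks. |
| Tape, temporary tape and buffer neurons | The head moves at every step, and a symbol passes directly from one module to the other. |
| Separate rules for pushing and popping | One value controls both. |

Chung and Siegelmann also describe the pop neuron as a pointer to the top of the stack, which suggests that a push should refresh it. Our proof holds under that reading too, because the pop neuron already equals the value being pushed. The order of (i) and (ii) in Definition 1 is also immaterial, because no module pushes and pops in the same step.

## 4 Discussion and Conclusion

An RNN with two growing memory modules can simulate a Turing Machine without doing arithmetic on encoded strings. Once each stack is driven by a single value, a transition becomes three moves of the head, and six update rules carry them out. This proves the main theorem of [1] with the same running time, $2|\Gamma|+12$ fewer neurons, and precision 1.

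The block encoding of [1] keeps one advantage that is not part of the theorem: it stores $p$ symbols in each stack neuron, so its stacks are shorter than ours by a factor of about $p$. We do not claim that 34 neurons is the minimum for universality, and we have not addressed the separate results of [1] on RNNs without memory modules.
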